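# Selective Sampling against Adaptive Adversaries in Almost Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online selective sampling with a linear stochastic teacher and an adaptive adversary. The known algorithms that achieve logarithmic regret with logarithmically many labels in this setting maintain a $d\times d$ matrix. We show that this matrix can be dispensed with. For every fixed margin and every $\alpha>0$, we give a randomized algorithm with regret $\tilde O(d)$ that queries $\tilde O(d^2)$ labels and uses $\tilde O(d^{1+\alpha})$ memory and time per round. Up to logarithmic factors, the first two bounds match those of Dekel, Gentile and Sridharan (2012), and they do not grow with the number of rounds. The adversary may know the teacher and observe every prediction, query and label. We also show that $\Omega(d)$ bits of memory are necessary, and we extend the algorithm to multiple teachers. The predictor is plain stochastic gradient descent. The queries are chosen by a tree of Gaussian sketches, arranged so that no sketch reveals much about any one direction.

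**Keywords:** online learning, selective sampling, memory, adaptive adversary, sketching

## 1. Introduction

A learner that wants to save labels must recognize the instances it cannot yet classify. In *online selective sampling*, an adversary reveals instances $x_1,x_2,\ldots\in\mathbb R^d$ one at a time. The learner predicts a binary label for each, and decides whether to pay a teacher for a noisy version of that label. It is judged on all of its predictions, including those for which it received no feedback.

Dekel, Gentile and Sridharan (2012) showed that very few labels suffice when the teacher's expected label is linear in the instance, even if the adversary reacts to everything that has happened so far. When the margins are bounded away from zero, their algorithm has regret $O(d\log T)$ over $T$ rounds and issues $O(d^2\log^2T)$ queries. It measures its uncertainty using the inverse correlation matrix of the queried instances, and so needs memory and time per round of order $d^2$.

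To see what this costs, consider their motivating application, web search, with a million features. A linear predictor fits in a few megabytes, while the matrix that says when to trust it takes terabytes. Replacing the matrix with a small random sketch is tempting. However, the users of a search engine react to its behavior, that behavior depends on the sketch, and sketches can be defeated by inputs that depend on their earlier answers. Is knowing when to ask inherently much more expensive than predicting?

We prove that it is not, when the margin is constant or decays subpolynomially in $d$. In Section 2 we present a selective sampler whose memory and time per round are $d^{1+o(1)}$, up to logarithmic factors in $T$. Against an adaptive adversary, it has regret $d^{1+o(1)}$ and issues $d^{2+o(1)}$ queries. In Section 2.4 we show that the exponent of $d$ in the memory bound is optimal.

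Our query rule never looks at the labels, so any number of teachers can share it. In Section 3 we use this to treat the multiple-teacher model of Dekel et al. (2012), with one additional vector per teacher.

The improvement has a price. Our algorithm takes the target margin $\varepsilon$ as an input, whereas theirs adapts to it. Our bounds also have large constants and much larger powers of $1/\varepsilon$.

### 1.1 Related Work on Selective Sampling

The linear noise model with arbitrary instances was also studied by Strehl and Littman (2008), Cesa-Bianchi et al. (2009), and Orabona and Cesa-Bianchi (2011). Agarwal (2013) treats multiclass generalized linear models. Zhu and Nowak (2022) and Sekhari et al. (2023) treat general function classes. For linear functions, all of these methods use a correlation matrix or an equivalent confidence set. Existing first-order samplers either restrict the distribution of the instances (Dasgupta et al., 2005) or lack a logarithmic bound on the number of queries (Cesa-Bianchi et al., 2006).

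The same matrix is the bottleneck in linear bandits. Kuzborskij et al. (2019) replace it with a low-rank sketch, and their regret depends on the discarded part of the spectrum. Estimating uncertainty with randomly initialized models is the idea behind random network distillation (Burda et al., 2019), and we borrow it. Ash et al. (2022) and Janz et al. (2024) analyze ensembles of random linear models, but their guarantees rely on exact least squares and do not give subquadratic memory.

### 1.2 Related Work on Robust Sketching

Hardt and Woodruff (2013) showed that adaptive queries break linear sketches of the Euclidean norm. Differential privacy lets $k$ copies of a sketch survive about $k^2$ informative answers (Hassidim et al., 2020); see Cohen and Stemmer (2026) for attacks at this quadratic barrier. Kaplan et al. (2021) and Cohen et al. (2025) charge each answer only to the data items that take part in it. Our Lemma 4 is a tool of the same kind, with directions in place of items. Gribelyuk et al. (2026) use a tree of sketches, indexed by blocks of time, to track the norm of one evolving vector robustly.

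Our task is to bound $\|M^\top x\|$ for an evolving matrix $M$ and adaptively chosen vectors $x$, where each direction may take part in about $d$ informative answers. The main technical contribution is a recursion, based on Lemmas 5 and 6, that spreads these answers over sketches of width $d^{o(1)}$.

## 2. The Single Teacher Case

We define the setting in Section 2.1, describe the algorithm in Section 2.2, and analyze it in Section 2.3. Section 2.4 contains the memory lower bound.

### 2.1 Preliminaries and Notation

On round $t=1,\dots,T$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and predicts $\hat y_t\in\{-1,+1\}$. We write $Z_t=1$ if it queries the label $y_t\in\{-1,+1\}$, and $Z_t=0$ otherwise. There is a fixed unknown vector $u$ with $\|u\|\le1$. Conditioned on the past, on $x_t$, and on the learner's random choices so far, $y_t$ has mean $\Delta_t=u^\top x_t$.

The adversary knows $u$ and the algorithm. It may choose $x_t$ using all earlier instances, predictions, query decisions and labels. It cannot read the learner's private random numbers.

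The regret, which is the excess probability of error over the Bayes predictor, the number of queries, and the number of small-margin rounds are
$$R_T=\sum_{t=1}^T|\Delta_t|\,\mathbb 1\{\hat y_t\Delta_t<0\},\qquad N_T=\sum_{t=1}^TZ_t,\qquad T_\varepsilon=\sum_{t=1}^T\mathbb 1\{|\Delta_t|\le\varepsilon\}.$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We measure memory in real numbers and discuss rounding in Remark 8. Unless a parameter is declared fixed, $O(\cdot)$ hides only absolute constants.

We describe the algorithm using *registers*, which are large matrices that are never stored. A register is a $d\times(d+T)$ matrix $M$ whose initial value is either $[\,I\;\;0\,]$ or $0$. It changes through *steps*. A step of rate $\mu\in[0,1]$ on round $t$ has one of two forms:
$$\text{damping:}\quad M\leftarrow(I-\mu x_tx_t^\top)M,$$
$$\text{refresh:}\quad M\leftarrow(I-\mu x_tx_t^\top)M+\sqrt\mu\,x_te_{d+t}^\top .$$
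Here $e_i$ is the $i$-th standard basis vector. A register is refreshed at most once per round. Its *reading* at $x$ is $\|M^\top x\|$. Its *supply* is its initial squared Frobenius norm plus the total rate of its refreshes so far.

A *sketch* of $M$ is the $d\times k$ matrix $Y=MG$, where $G\in\mathbb R^{(d+T)\times k}$ has independent standard Gaussian entries. It can be maintained without storing $M$ or $G$. A damping multiplies $Y$ by $I-\mu x_tx_t^\top$. A refresh does the same and then adds $\sqrt\mu\,x_tg^\top$ for a new Gaussian vector $g\in\mathbb R^k$. If $x_t$ has $d_t$ nonzero entries, a step takes time $O((d_t+1)k)$, and so does computing $Y^\top x_t$.

### 2.2 Algorithm

The learner runs stochastic gradient descent with step size $\eta$ on the queried examples. Each update multiplies the initial error by $I-\eta x_tx_t^\top$. The influence of that error on a new instance is therefore bounded by the reading of a register that starts at $[\,I\;\;0\,]$ and is damped at rate $\eta$ on every query. A subroutine, the *monitor*, makes sure that a query is issued whenever this reading exceeds a threshold $\theta$.

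**Parameters.** The monitor receives $\theta,\delta\in(0,1]$, an integer $\ell\ge1$, and $\eta=2^{-s}$ for a positive integer $s$. It sets
$$m=s+1,\qquad q=256m,\qquad \theta_*=\theta q^{-2\ell},\qquad A=2^{25}\theta_*^{-4},$$
$$b=\eta^{-1/\ell},\qquad \beta=A^{-3}(\eta/d)^{2/\ell},\qquad P=(m+1)^{2\ell}A^{\ell+1},$$
$$\lambda=\ln\frac{4(m+1)^{2\ell}(d+T)}{\delta},\qquad k=\Big\lceil\frac{12800\,\lambda^3}{\beta\,\theta_*^2}\Big\rceil,\qquad \pi(F)=\frac1{1+e^{-\lambda(F-2)}} .$$

**The tree.** The monitor uses a fixed rooted tree whose edges are either *fast* or *slow*. Let $i(v)$ and $j(v)$ be the numbers of fast and slow edges on the path from the root to $v$.

- If $i(v)<\ell$ and $j(v)<\ell$, then $v$ is *internal*. It has one fast child $v^+$, attached by an edge of weight $1$. It also has $m$ slow children $v_0,\dots,v_{m-1}$, where the edge to $v_r$ has weight $\beta_r=2^{-r}\beta$.
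- If $i(v)=\ell$, then $v$ is a *fast leaf*.
- If $j(v)=\ell$, then $v$ is a *slow leaf*.

The tree has depth less than $2\ell$ and at most $(m+1)^{2\ell}$ nodes. Node $v$ has rate and threshold
$$\eta_v=\eta\, b^{i(v)},\qquad\theta_v=\theta\, q^{-i(v)-j(v)}\ge\theta_* .$$
Note that $\eta_v=1$ at a fast leaf.

**The registers.** On each round, at most one node raises an *alarm*, and the label is queried if one does. Each node $v$ has a *target register* $M_v$, initially $[\,I\;\;0\,]$ at the root and $0$ elsewhere. Nothing changes on a round without an alarm. When node $o$ raises an alarm, $M_v$ undergoes the following steps, in order.

1. If $o$ is a proper ancestor of $v$, let $\mu$ be the weight of the first edge on the path from $o$ to $v$. Refresh at rate $\mu$ if $o$ is the parent of $v$, and damp at rate $\mu$ if $o$ is a higher ancestor.
2. Whichever node $o$ is, damp at rate $\eta_v$.

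The *tested register* $\widetilde M_v$ has the same initial value and follows the same rules, with one addition: if $o=v$ and $v$ is internal, then step 1 is a damping at rate $\beta$. Thus $\widetilde M_v=M_v$ at a leaf. Every node except the slow leaves stores an independent sketch $Y_v$ of $\widetilde M_v$.

> **Algorithm 1: Monitor**
>
> **input** $\theta,\eta,\ell,\delta$
>
> **for** $t=1,\dots,T$:
> 1. Receive $x_t$.
> 2. Visit the nodes that store sketches in post-order, so that descendants come before their ancestors. Node $v$ raises an alarm with probability $\pi\big(64\|Y_v^\top x_t\|^2/(k\theta_v^2)\big)$. Stop at the first alarm.
> 3. If there is an alarm, output $Z_t=1$ and update all sketches by the rules above. Otherwise output $Z_t=0$.

> **Algorithm 2: Sketched Selective Sampler**
>
> **input** $\varepsilon,\delta\in(0,1]$ and an integer $\ell\ge1$
>
> **initialize** $w_0=0$, $\theta=\varepsilon/2$, $D=d+\ln(3/\delta)$. Let $s$ be the least positive integer with $2^s\ge16PD/\varepsilon^2$, where $P=P(s)$ is defined above. Set $\eta=2^{-s}$ and start Monitor$(\theta,\eta,\ell,\delta/3)$.
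>
> **for** $t=1,\dots,T$:
> 1. Receive $x_t$, set $\hat\Delta_t=w_{t-1}^\top x_t$, and predict $\hat y_t=\operatorname{sgn}(\hat\Delta_t)$, breaking ties arbitrarily.
> 2. Pass $x_t$ to the monitor and obtain $Z_t$.
> 3. If $Z_t=1$, query $y_t$ and set $w_t=w_{t-1}+\eta(y_t-\hat\Delta_t)x_t$. Otherwise set $w_t=w_{t-1}$.

### 2.3 Analysis

We first explain the purpose of the tree. An adversary who sees the labels can align an instance with the noise accumulated in $w_t$. To keep this noise small we take $\eta$ of order roughly $1/d$, so each direction may be queried about $d$ times. A single small sketch that made all of these decisions would reveal too much about itself.

Each internal node protects its sketch by damping it at rate $\beta$ whenever it raises an alarm. The node can then raise only about $1/\beta$ alarms per direction, which its sketch can withstand. The extra damping hides some of the uncertainty in the target register, and the slow children account for the hidden part using fresh randomness.

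This would only move the problem down the tree if the slow children received as much uncertainty as their parent. The fast child prevents that. After an alarm of the parent, it keeps requesting labels in the same direction for a while, which makes the parent's alarms rare. Each fast edge leads to a larger rate, and each slow edge leads to a smaller supply. After $\ell$ edges of either kind the problem is easy.

Our main result is the following.

**Theorem 1** *Let $D=d+\ln(3/\delta)$ and $L=2\ell\ln(2D/\varepsilon)$. There are quantities*
$$Q=L^{O(\ell^2)}\varepsilon^{-O(\ell)},\qquad W=D^{4/\ell}\,L^{O(\ell)}\,\varepsilon^{-O(1)}\ln^3(2T/\delta)$$
*with the following properties. Algorithm 2 stores $O(dW)$ numbers and takes time $O((d_t+1)W)$ on a round whose instance has $d_t$ nonzero entries. Against any adaptive adversary, with probability at least $1-\delta$,*
$$R_T\le\varepsilon T_\varepsilon+QD\qquad\text{and}\qquad N_T\le Q\,dD .$$
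*On the same event, $|\hat\Delta_t-\Delta_t|\le\varepsilon$ whenever $Z_t=0$, and $\sum_tZ_t(\hat\Delta_t-\Delta_t)^2\le QD$.*

Fix $\varepsilon$, $\delta$ and $\alpha>0$, and take $\ell=\lceil4/\alpha\rceil$. The regret is then $\varepsilon T_\varepsilon+d\,\mathrm{polylog}(d)$, the number of queries is $d^2\,\mathrm{polylog}(d)$, and the memory is $d^{1+\alpha}\,\mathrm{polylog}(dT)$. Taking instead $\ell=\lceil(\ln D)^{1/3}\rceil$ makes both $Q$ and $W/\ln^3(2T/\delta)$ at most
$$\exp\big(O((\ln d)^{2/3}\ln\ln d)\big)=d^{o(1)}.$$
They remain $d^{o(1)}$ for any $\varepsilon=d^{-o(1)}$, provided that $\ell$ tends to infinity slowly enough.

Most of the work goes into the following guarantee for the monitor.

**Theorem 2** *Suppose that each $x_t$ may depend on all earlier alarms and on randomness independent of the monitor's. With probability at least $1-\delta$, Algorithm 1 satisfies $N_T\le Pd/\eta$, and $\|M_{\rm root}^\top x_t\|\le\theta$ on every round with $Z_t=0$.*

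The proof uses four lemmas. Lemma 3 collects the basic properties of registers. Lemma 4 shows that a sketch remains accurate if its alarms are spread over directions. Lemma 5 shows that the slow children cover the difference between the target and tested registers, and Lemma 6 shows that the fast child makes alarms rare. After proving Theorem 2, we control the label noise in Lemma 7 and deduce Theorem 1.

**Lemma 3** *Suppose a register takes the values $M_0,\dots,M_n$ under steps with rates $\mu_i$ and instances $x_{(i)}$. Let $z_i=M_{i-1}^\top x_{(i)}$, and let $E$ be the final supply.*

*(i) $M_n^\top M_n+\sum_i\mu_iz_iz_i^\top\preceq I$. In particular, $\|M_n\|\le1$.*

*(ii) A damping maps $\Gamma=MM^\top$ to $(I-\mu xx^\top)\Gamma(I-\mu xx^\top)$. A refresh does the same and adds $\mu xx^\top$.*

*(iii) $\|M_n\|_F^2+\sum_i\mu_i\|z_i\|^2\le E$.*

**Proof** Fix $\xi\in\mathbb R^{d+T}$ and follow the vector $h=M\xi$. Consider a step on round $t$, and put $y=\sqrt\mu\,x^\top h$. Let $c=\xi_{d+t}$ for a refresh and $c=0$ for a damping. The new vector is $h'=h-\sqrt\mu\,(y-c)x$. Since $\mu\|x\|^2\le1$,
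$$\|h'\|^2\le\|h\|^2-2y(y-c)+(y-c)^2=\|h\|^2-y^2+c^2 .$$
The initial vector uses only the first $d$ coordinates of $\xi$, and each other coordinate is used at most once. Summing over the steps proves (i).

Part (ii) holds because column $d+t$ of $M$ is zero before the refresh on round $t$. By (ii), a step changes $\operatorname{tr}\Gamma$ by
$$-\mu(2-\mu\|x\|^2)\,x^\top\Gamma x\le-\mu\|M^\top x\|^2,$$
plus at most $\mu$ if it is a refresh. Summing proves (iii). ∎

**Lemma 4** *Let $G\in\mathbb R^{p\times k}$ have independent standard Gaussian entries. Let $\kappa\in(0,1]$, $\Lambda\ge1$, $\lambda\ge\max\{1,\ln p\}$ and $k\ge200\lambda^3\Lambda/\kappa^2$. For $t=1,\dots,T$, let $z_t\in\mathbb R^p$ be a function of the bits $a_1,\dots,a_{t-1}$, with $\|z_t\|\le1$. Given $G$ and these bits, let $a_t=1$ with probability $\pi\big(\|G^\top z_t\|^2/(k\kappa^2)\big)$, and $a_t=0$ otherwise.*

*Suppose that $\sum_ta_tz_tz_t^\top\preceq\Lambda I$ for every bit sequence. Then, with probability at least $1-4Te^{-\lambda}$, for all $t$,*
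$$a_t=1\ \Rightarrow\ \|z_t\|\ge\kappa/2,\qquad\qquad a_t=0\ \Rightarrow\ \|z_t\|\le4\kappa .$$

The proof is in Appendix A. The next two lemmas are deterministic.

**Lemma 5** *For every internal node $v$ and every $x\in\mathbb R^d$, at the start of every round,*
$$\|M_v^\top x\|\le\|\widetilde M_v^\top x\|+\sum_{r=0}^{m-1}\|M_{v_r}^\top x\| .$$

**Proof** Put $\beta_m=0$. For $0\le r\le m$, let $M^{[r]}$ be defined like $\widetilde M_v$, on the same sequence of instances and alarms, but with rate $\beta_r$ in place of $\beta$ at the alarms of $v$. Then $M^{[0]}=\widetilde M_v$ and $M^{[m]}=M_v$. It suffices to prove that, for each $r<m$,
$$\|(M^{[r+1]}-M^{[r]})^\top x\|\le\|M_{v_r}^\top x\|. \tag{1}$$

Fix a unit vector $\xi$, and follow $h=M^{[r+1]}\xi$ and $f=(M^{[r+1]}-M^{[r]})\xi$. Initially $f=0$. A step common to the two registers acts on $f$ as a damping of the same rate, because the refresh terms cancel. The only other step is step 1 on a round $t$ where $v$ raises an alarm. There,
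$$f\leftarrow(I-\beta_rx_tx_t^\top)f+\sqrt{\beta_r}\,x_t\,\xi'_{d+t},\qquad\text{where}\quad\xi'_{d+t}=\frac{\beta_r-\beta_{r+1}}{\sqrt{\beta_r}}\;x_t^\top h$$
and $h$ is evaluated before the step. Set all other coordinates of $\xi'$ to zero. Since $\eta_{v_r}=\eta_v$, these are exactly the steps that define $M_{v_r}$. Hence $f=M_{v_r}\xi'$.

We claim that $\|\xi'\|\le1$. There are two cases.

- If $r<m-1$, then $(\xi'_{d+t})^2=\frac12\beta_{r+1}(x_t^\top h)^2$, and $M^{[r+1]}$ is about to be damped at rate $\beta_{r+1}$.
- If $r=m-1$, then $\beta_r\le\eta\le\eta_v$, so $(\xi'_{d+t})^2\le\eta_v(x_t^\top h)^2$. The next step that changes $M^{[m]}$ is the damping at rate $\eta_v$ on the same round.

In both cases the claim follows from Lemma 3(i) applied to $M^{[r+1]}$. Therefore $|x^\top f|\le\|M_{v_r}^\top x\|$, and maximizing over $\xi$ gives (1). ∎

Let $n_v$ be the number of alarms that $v$ has raised so far. Let $E_v$ be the current supply of $M_v$, which is also the supply of $\widetilde M_v$. By construction,
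$$E_{\rm root}=d,\qquad E_{v^+}=n_v,\qquad E_{v_r}\le\beta n_v. \tag{2}$$

**Lemma 6** *Let $v$ be internal. Suppose that at the start of every round $t$ on which $v$ has raised an alarm so far,*
$$\|\widetilde M_v^\top x_t\|\ge\theta_v/16\qquad\text{and}\qquad\|M_{v^+}^\top x_t\|\le\theta_v/256 .$$
*Then $n_v\le A\,b\,E_v$.*

**Proof** Let $\Gamma=\widetilde M_v\widetilde M_v^\top$ and $\Sigma=M_{v^+}M_{v^+}^\top$, and consider the potential
$$\Psi=\operatorname{tr}(\Gamma\Sigma).$$
By Lemma 3, we have $0\preceq\Gamma,\Sigma\preceq I$ and $0\le\Psi\le\operatorname{tr}\Gamma\le E_v$.

The steps of the two registers come in pairs that share an instance $x$. Write $\mu$ for the rate applied to $\Gamma$ and $\mu'$ for the rate applied to $\Sigma$. Call a pair *special* if it is step 1 at an alarm of $v$. In a special pair, $\Gamma$ is damped with $\mu=\beta$ and $\Sigma$ is refreshed with $\mu'=1$. In every other pair, $\mu'$ equals $\mu$ or $b\mu$.

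Consider one pair, and let $\gamma^2=x^\top\Gamma x$ and $\sigma^2=x^\top\Sigma x$ before it. Since the matrices lie between $0$ and $I$, we have $\|\Gamma x\|\le\gamma$ and $\|\Sigma x\|\le\sigma$. Define
$$\Gamma_1=(I-\mu xx^\top)\Gamma(I-\mu xx^\top),\qquad\Sigma_1=(I-\mu'xx^\top)\Sigma(I-\mu'xx^\top).$$
Then $0\preceq\Gamma_1\preceq I$ and $x^\top\Gamma_1x=(1-\mu\|x\|^2)^2\gamma^2$, so $\|\Gamma_1x\|\le\gamma$. Expanding, and dropping the nonnegative terms that are quadratic in the rates, gives
$$\operatorname{tr}(\Gamma_1\Sigma_1)\ge\operatorname{tr}(\Gamma_1\Sigma)-2\mu'\gamma\sigma\ge\Psi-2(\mu+\mu')\gamma\sigma\ge\Psi-4\mu'\gamma\sigma. \tag{3}$$
Refresh terms are positive semidefinite, so they can only increase the potential.

In a special pair, the refresh of $\Sigma$ adds $x^\top\Gamma_1x\ge(1-\beta)^2\gamma^2\ge\gamma^2/2$. The hypothesis gives $\sigma\le\gamma/16$. By (3), the potential therefore increases by at least $\gamma^2/4\ge\theta_v^2/1024$.

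By (3), the Cauchy–Schwarz inequality and Lemma 3(iii), the total decrease over all other pairs is at most
$$4\sum\mu'\gamma\sigma\le4\Big(b\sum\mu\gamma^2\Big)^{1/2}\Big(\sum\mu'\sigma^2\Big)^{1/2}\le4\sqrt{bE_vE_{v^+}}=4\sqrt{bE_vn_v}.$$
It follows that
$$n_v\theta_v^2/1024\le E_v+4\sqrt{bE_vn_v}.$$
If $n_v\le E_v$, the conclusion is immediate. Otherwise the right-hand side is at most $5\sqrt{bE_vn_v}$, and so $n_v\le5120^2\,\theta_v^{-4}\,bE_v\le AbE_v$. ∎

**Proof of Theorem 2** We first show that all sketches are accurate. Fix a node $v$ that stores a sketch. Condition on all sources of randomness other than the Gaussian matrix and the alarm coins of $v$. The entire run is then a function of the alarm bits of $v$.

Let $z_t=\widetilde M_v^\top x_t$, evaluated at the start of round $t$, if $v$ is visited on that round. Otherwise let $z_t=0$ and draw a dummy bit that is ignored. After an alarm of $v$, the first step of $\widetilde M_v$ is a damping at rate $\beta$ if $v$ is internal, and at rate $1$ if $v$ is a fast leaf. By Lemma 3(i), for every bit sequence,
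$$\|z_t\|\le1\qquad\text{and}\qquad\sum_ta_tz_tz_t^\top\preceq\beta^{-1}I .$$
Apply Lemma 4 with $p=d+T$, $\Lambda=1/\beta$ and $\kappa=\theta_v/8$, and take a union bound over the nodes. With probability at least $1-\delta$, at every visit to every node,
$$\text{alarm}\ \Rightarrow\ \|\widetilde M_v^\top x_t\|\ge\theta_v/16,\qquad\text{no alarm}\ \Rightarrow\ \|\widetilde M_v^\top x_t\|\le\theta_v/2. \tag{4}$$
The rest of the proof is deterministic, given (4).

Call $v$ *quiet* on a round if every node that stores a sketch in its subtree, including $v$ itself, is visited and raises no alarm. A slow leaf is always quiet. We prove the following two statements by induction on $t$.

- $(\mathrm a_t)$ After $t$ rounds, $n_v\le AbE_v$ for every internal node $v$.
- $(\mathrm b_t)$ If $v$ is quiet on round $t$, then $\|M_v^\top x_t\|\le\theta_v$ at the start of that round.

Statement $(\mathrm a_0)$ is trivial. Assume $(\mathrm a_{t-1})$. By (2), every node then satisfies
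$$E_v\le d\,(Ab)^{i(v)}(\beta Ab)^{j(v)},\qquad\text{where}\quad\beta Ab\le A^{-2}(\eta/d)^{1/\ell}\le1. \tag{5}$$
We prove $(\mathrm b_t)$ from the leaves upward. At a slow leaf, Lemma 3(iii) and (5) give
$$\|M_v^\top x_t\|^2\le E_v\le d\cdot\frac{A^\ell}{\eta}\cdot A^{-2\ell}\frac\eta d=A^{-\ell}\le\theta_v^2 .$$
At a quiet fast leaf, the claim follows from (4). If an internal node is quiet, then so are its children. Lemma 5 and (4) then bound its target reading by $\theta_v/2+m\theta_v/q\le\theta_v$. This proves $(\mathrm b_t)$.

When an internal node $v$ raises an alarm, its fast child is quiet, because the nodes are visited in post-order. Also, $\theta_{v^+}=\theta_v/q\le\theta_v/256$. Thus (4) and $(\mathrm b_1),\dots,(\mathrm b_t)$ verify the hypothesis of Lemma 6, which gives $(\mathrm a_t)$. This completes the induction.

If $Z_t=0$, the root is quiet, so its target reading is at most $\theta$. It remains to count the alarms. By $(\mathrm a_T)$ and (5), an internal node raises at most $d(Ab)^\ell=dA^\ell/\eta$ alarms. At a fast leaf, (4) and Lemma 3(iii) give $n_v\theta_v^2/256\le E_v$, so $n_v\le dA^{\ell+1}/\eta$. Summing over the nodes gives $N_T\le Pd/\eta$. ∎

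We now turn to the labels. Let $\zeta_t=y_t-\Delta_t$. Both the error $w_t-u$ and the part of it caused by label noise obey the recursion
$$h_t=(I-\eta Z_tx_tx_t^\top)h_{t-1}+\eta Z_t\zeta_tx_t. \tag{6}$$

**Lemma 7** *Let $h_t$ satisfy (6) with a fixed $h_0$, let $\rho_t=x_t^\top h_{t-1}$, and let $\delta'\in(0,1)$. Each of the following holds with probability at least $1-\delta'$.*

*(i) $\|h_t\|^2\le\|h_0\|^2+4\eta^2N_t+2\eta\ln(1/\delta')$ for all $t$.*

*(ii) $\sum_tZ_t\rho_t^2\le2\|h_0\|^2/\eta+8\eta N_T+8\ln(1/\delta')$.*

**Proof** Let $\rho'_t=(1-\eta\|x_t\|^2)\rho_t$, so that $|\rho_t'|\le|\rho_t|$. Expanding (6), using $|\zeta_t|\le2$, and summing gives
$$\|h_t\|^2\le\|h_0\|^2+4\eta^2N_t+\eta\sum_{i\le t}Z_i\big(2\zeta_i\rho'_i-\rho_i^2\big). \tag{7}$$
Given everything that precedes $y_i$, the variable $\zeta_i$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, for each $c>0$ the process
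$$\exp\Big(\sum_{i\le t}Z_i\big(c\,\zeta_i\rho_i'-c^2\rho_i^2/2\big)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta'$,
$$2\sum_{i\le t}Z_i\zeta_i\rho_i'\le c\sum_{i\le t}Z_i\rho_i^2+\frac2c\ln\frac1{\delta'}\qquad\text{for all }t.$$
Substituting this into (7) with $c=1$ gives (i). Substituting it with $c=1/2$ and using $\|h_T\|^2\ge0$ gives (ii). ∎

**Proof of Theorem 1** We start with the parameters. We have $P(s)\le(s+2)^{O(\ell^2)}\varepsilon^{-4\ell-4}$. The condition that defines $s$ is therefore met by some $s=O(\ell^3\ln(2D/\varepsilon))$, and so $P=L^{O(\ell^2)}\varepsilon^{-O(\ell)}$. Since $s$ is minimal and $P(s)$ is increasing,
$$16PD/\varepsilon^2\le1/\eta\le32PD/\varepsilon^2. \tag{8}$$
The total number of sketch columns is at most
$$W=(m+1)^{2\ell}k=O\big((m+1)^{2\ell}\lambda^3A^3\theta_*^{-2}(d/\eta)^{2/\ell}\big).$$
By (8), this has the stated form. The bounds on time and memory follow.

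Next, let $r_t$ solve (6) with $r_0=0$. The register $M_{\rm root}$ is only ever damped, at rate $\eta$ on each query. Let $J_t$ consist of its first $d$ columns after round $t$. Since $w_t-u$ solves (6) from the initial value $-u$,
$$w_t-u=-J_tu+r_t .$$
Apply Theorem 2, apply Lemma 7(i) to $r_t$, and apply Lemma 7(ii) to $w_t-u$, each with failure probability $\delta/3$. Assume that all three conclusions hold. Then
$$N_T\le Pd/\eta\le32P^2dD/\varepsilon^2,$$
and for all $t$,
$$\|r_t\|^2\le4\eta Pd+2\eta\ln(3/\delta)\le4\eta PD\le\varepsilon^2/4 .$$
On a round with $Z_t=0$, it follows that
$$|\hat\Delta_t-\Delta_t|\le\|J_{t-1}^\top x_t\|+\|r_{t-1}\|\le\varepsilon .$$
For the remaining rounds, Lemma 7(ii) and (8) give
$$\sum_tZ_t(\hat\Delta_t-\Delta_t)^2\le2/\eta+8PD\le3/\eta .$$

Finally, rounds with $|\Delta_t|\le\varepsilon$ contribute at most $\varepsilon T_\varepsilon$ to the regret. Suppose that $|\Delta_t|>\varepsilon$ and $\hat y_t\Delta_t<0$. Then $|\hat\Delta_t-\Delta_t|\ge|\Delta_t|>\varepsilon$, so $Z_t=1$ and $|\Delta_t|\le(\hat\Delta_t-\Delta_t)^2/\varepsilon$. Hence $R_T\le\varepsilon T_\varepsilon+3/(\eta\varepsilon)$. All claims now follow with $Q=96P^2/\varepsilon^3$. ∎

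**Remark 8** *Logarithmic precision suffices. Suppose that every stored number is rounded to a multiple of $\nu$ after each round. The linear part of each update is a contraction. So, as long as the alarms agree with those of the exact algorithm, each sketch is within $(T+1)\nu\sqrt{dk}$ of its exact value, and $w_t$ is within $T\nu\sqrt d$ of its exact value.*

*The alarm probability is a $1$-Lipschitz function of $Y_v^\top x_t$, by the choice of $k$ and the inequality $F(1-\pi(F))\le3$ from Appendix A. For $\nu$ polynomially small in $\delta\varepsilon/(dWT)$, the rounded and exact monitors can therefore be coupled to agree with probability $1-\delta/2$. Running the algorithm with $\varepsilon/2$ and $\delta/4$ absorbs the error in $w_t$. All stored numbers are polynomially bounded with probability $1-\delta/4$. Thus Theorem 1 holds with $O(\log(dWT/(\delta\varepsilon)))$ bits per number.*

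**Remark 9** *The proof uses only that $y_t\in[-1,1]$ has conditional mean $\Delta_t$. Algorithm 2 is therefore also a "knows what it knows" linear regression algorithm, in the sense of Li et al. (2008), for adaptively chosen inputs.*

*It likewise applies to linear contextual bandits with adaptively chosen finite action sets, where every suboptimal action has gap greater than $2\varepsilon$. Pass the available actions to the monitor one at a time. Play the first one that triggers a query, and play greedily if none does. With probability $1-\delta$, at most $QdD$ plays are suboptimal. Here $T$ counts the total number of actions offered.*

### 2.4 A Lower Bound on Memory

One might hope to use even less memory, for example by projecting the instances to a low dimension. The next theorem rules this out, already for an oblivious adversary. A learner *uses $S$ bits* if it carries at most $S$ bits from one round to the next. Within a round, it may use the round number, fresh randomness and unlimited computation. The proof adapts the standard information argument for the indexing problem.

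**Theorem 10** *Let $d\ge6$. For every learner that uses $S\le d/40$ bits and every $T$, there are a vector $u$ and a fixed sequence of instances with $T_{1/5}=0$ such that*
$$\mathbb E[N_T+5R_T]\ge\lfloor\sqrt T\rfloor/3 .$$

**Proof** Let $n=\lfloor(d-1)/2\rfloor\ge d/3$. Choose orthonormal vectors $f_0$ and $f_{j,c}$, for $1\le j\le n$ and $c\in\{0,1\}$. Draw a uniformly random string $\omega\in\{0,1\}^n$.

Form $B=\lfloor\sqrt T\rfloor$ blocks of $B$ rounds each, and present $f_0$ on any remaining rounds. For each block, draw an independent uniform index $j$ and present $(f_0+f_{j,\omega_j})/\sqrt2$ throughout the block. Let $u=f_0/3$. Every margin then exceeds $1/5$.

Call a block *free* if the learner makes no query in it and always predicts $+1$. A block that is not free contributes at least $1$ to $N_T+5R_T$. If every block is free with probability at most $2/3$, then $\mathbb E[N_T+5R_T]\ge B/3$.

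Otherwise, choose a block that is free with probability greater than $2/3$, and let $j$ be its random index. In a second experiment, present $(f_0+f_{j,1-\omega_j})/\sqrt2$ in that block and take $u=(f_0-2f_{j,1-\omega_j})/3$. The margin in that block becomes $-1/(3\sqrt2)<-1/5$, and all other margins are unchanged.

Let $X$ be the learner's memory just before the block. The law of $(X,\omega,j)$ is the same in both experiments, and $j$ is independent of $(X,\omega)$. Since the bits of $\omega$ are independent,
$$I(X;\omega_j\mid j)\le\frac{I(X;\omega)}n\le\frac{S\ln2}{n}.$$
Let $c$ be an independent fair bit. By Pinsker's inequality, each of $(X,j,\omega_j)$ and $(X,j,1-\omega_j)$ is within total variation distance $\sqrt{S\ln2/(2n)}\le1/6$ of $(X,j,c)$.

Whether the block is free is determined before any of its labels is seen. It is therefore free with probability at least $1/3$ in the second experiment, which gives $\mathbb E[5R_T]\ge B/3$. In either case, fixing $\omega$ and the indices by averaging completes the proof. ∎

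For example, take $T=d^6$ and margin $1/5$. Theorem 1 and Remark 8 give $N_T+R_T\le d^{2+o(1)}$ with $d^{1+o(1)}$ bits, while $d/40$ bits force $\mathbb E[N_T+R_T]=\Omega(d^3)$.

## 3. The Multiple Teacher Case

We recall the model of Dekel et al. (2012). There are $K$ teachers. The label of teacher $j$ has conditional mean $\Delta_{j,t}=u_j^\top x_t$, where $\|u_j\|\le1$. For a nonempty set $C$ of teachers, let $\Delta_{C,t}$ be the average of $\Delta_{j,t}$ over $j\in C$. For a real number $a$, define
$$C_t(a)=\big\{j:\ |\Delta_{j,t}|\ge\max_i|\Delta_{i,t}|-a\big\}.$$
Given a tolerance $\tau\ge0$, the confident teachers on round $t$ are $C_t(\tau)$. The quantities $R_T$ and $T_\varepsilon$ are defined as before, with $\Delta_t=\Delta_{C_t(\tau),t}$. Now $N_T$ counts the queries made to all teachers.

Call round $t$ *unstable* if $|\Delta_t|>\varepsilon$ and some nonempty set $C$ with $C_t(\tau-\varepsilon)\subseteq C\subseteq C_t(\tau+\varepsilon)$ satisfies $\Delta_t\Delta_{C,t}<0$ or $|\Delta_{C,t}|\le\varepsilon$. Let $T'_\varepsilon$ be the number of unstable rounds.

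### 3.1 Algorithm

Run Algorithm 2 with parameters $\varepsilon/2$ and $\delta/K$, using a single monitor and one weight vector per teacher. When $Z_t=1$, query all teachers and update each vector with its own label. Let $\hat\Delta_{j,t}$ be the resulting estimates, and set
$$\hat C_t=\big\{j:\ |\hat\Delta_{j,t}|\ge\max_i|\hat\Delta_{i,t}|-\tau\big\}.$$
Predict the sign of the average of $\hat\Delta_{j,t}$ over $j\in\hat C_t$.

### 3.2 Analysis

**Theorem 11** *Let $D$, $Q$ and $W$ be as in Theorem 1 for the parameters $\varepsilon/2$ and $\delta/K$. The algorithm above uses $O(d(W+K))$ memory and time per round. Against any adaptive adversary, with probability at least $1-\delta$,*
$$R_T\le\varepsilon T_\varepsilon+T'_\varepsilon+QD\min\{d,\,4K/\varepsilon^2\},\qquad N_T\le KQ\,dD .$$

**Proof** By a union bound, the conclusions of Theorem 1 hold for all teachers simultaneously. This gives the bound on $N_T$.

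Call a round *inaccurate* if $|\hat\Delta_{j,t}-\Delta_{j,t}|>\varepsilon/2$ for some $j$. Every inaccurate round has $Z_t=1$, so there are at most $QdD$ of them. By the bound on the squared errors, there are also at most $4KQD/\varepsilon^2$ of them.

On any other round, $C_t(\tau-\varepsilon)\subseteq\hat C_t\subseteq C_t(\tau+\varepsilon)$. If such a round has $|\Delta_t|>\varepsilon$ and is not unstable, then $\Delta_{\hat C_t,t}$ has the sign of $\Delta_t$ and magnitude greater than $\varepsilon$. The estimated average is within $\varepsilon/2$ of it, so the round contributes no regret. Each remaining round contributes at most $|\Delta_t|\le1$, and at most $\varepsilon$ if it is counted in $T_\varepsilon$. ∎

For fixed $\varepsilon$ and $\ell$, these bounds are at least as good as those in Theorem 12 of Dekel et al. (2012), up to logarithmic factors. The memory drops from order $d^2+Kd$ to $\tilde O(d^{1+4/\ell})+O(Kd)$.

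## 4. Conclusions and Open Questions

At constant margin, the regret and label guarantees of second-order selective sampling can be obtained against an adaptive adversary at almost the computational cost of gradient descent. The optimal exponent of the dimension in the memory requirement is one.

Several questions remain. Our memory exceeds the lower bound by a factor $d^{o(1)}\,\mathrm{polylog}(T)$, and we do not know whether a polylogarithmic factor is compatible with $\tilde O(d^2)$ queries. The exponent of $1/\varepsilon$ in the query bound grows with the depth of the tree, because Lemma 6 loses a factor $\theta_v^{-4}$ on each fast edge. It would be useful to avoid this compounding, and to adapt to an unknown margin. Finally, our multiple-teacher algorithm queries all teachers or none. We do not know how to query only the confident teachers while sharing one monitor among them.

## Appendix A.

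This appendix proves Lemma 4. We use two published facts.

**Fact A** (Bakry et al., 2014, Sections 4.8, 5.4 and 5.7). Consider a probability density on $\mathbb R^n$ proportional to $e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq\frac12I$. Every $1$-Lipschitz function $f$ satisfies $\operatorname{Var}f\le2$ and $\Pr(|f-\mathbb Ef|\ge r)\le2e^{-r^2/4}$ for all $r>0$.

**Fact B** (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$.

**Proof of Lemma 4** Fix $t$. Write $F_i=\|G^\top z_i\|^2/(k\kappa^2)$ and $\pi_i=\pi(F_i)$, and let $\mathbb E_t$ denote expectation conditioned on $a_1,\dots,a_{t-1}$. Under this conditioning, $z_1,\dots,z_t$ are fixed, and $G$ has density proportional to $e^{-V}$, where
$$V(G)=\tfrac12\|G\|_F^2-\sum_{i<t}\big(a_i\ln\pi_i+(1-a_i)\ln(1-\pi_i)\big).$$
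The function $V$ is smooth and even, and $V(G)\ge\frac12\|G\|_F^2$. Its second derivative in a direction $U\in\mathbb R^{p\times k}$ with $\|U\|_F=1$ is
$$\partial_U^2V=1+\sum_{i<t}\Big(\lambda^2\pi_i(1-\pi_i)(\partial_UF_i)^2+\frac{2\lambda(\pi_i-a_i)}{k\kappa^2}\|U^\top z_i\|^2\Big). \tag{9}$$

*A lower bound on the curvature.* Dropping the nonnegative terms of the sum in (9) and using the hypothesis gives
$$\partial_U^2V\ge1-\frac{2\lambda\Lambda}{k\kappa^2}\ge\frac12 .$$
So Fact A applies to the conditional law of $G$.

*An upper bound on the average curvature.* By the Cauchy–Schwarz inequality,
$$(\partial_UF_i)^2\le\frac{4F_i\|U^\top z_i\|^2}{k\kappa^2}.$$
Moreover, $F(1-\pi(F))\le3$ for all $F\ge0$. This is clear for $F\le3$, and for larger $F$ the left-hand side is at most $Fe^{2-F}\le3$. Writing $C=\sum_{i<t}\pi_iz_iz_i^\top$, we obtain from (9) that
$$\partial_U^2V\le1+\frac{14\lambda^2}{k\kappa^2}\|C\|. \tag{10}$$

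To bound $C$, condition for the moment on $G$ and on $a_1,\dots,a_{i-1}$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
$$\log\mathbb E\,e^{-a_iz_iz_i^\top}\preceq-\tfrac12\pi_iz_iz_i^\top .$$
Applying Fact B once for each $i$, together with the monotonicity of the trace exponential, gives the unconditional bound
$$\mathbb E\operatorname{tr}\exp\Big(\tfrac12C-\sum_{i<t}a_iz_iz_i^\top\Big)\le p .$$
Since $\sum_ia_iz_iz_i^\top\preceq\Lambda I$, this implies $\mathbb E\,e^{\|C\|/2}\le pe^\Lambda$. By Jensen's inequality, $\mathbb E\exp(\frac12\mathbb E_t\|C\|)\le pe^\Lambda$ as well. By Markov's inequality, with probability at least $1-e^{-\lambda}$ over $a_1,\dots,a_{t-1}$,
$$\mathbb E_t\|C\|\le2(\Lambda+\ln p+\lambda)\le6\lambda\Lambda .$$
Fix bits for which this holds. Then (10) and the assumption on $k$ give $\mathbb E_t\,\partial_U^2V\le2$ for every fixed unit direction $U$.

*Accuracy of the sketch.* Suppose that $z_t\ne0$, and let $g=G^\top z_t/\|z_t\|\in\mathbb R^k$. Each coordinate $g_j$ is the inner product of $G$ with the unit direction $U=z_te_j^\top/\|z_t\|$. Since $V$ is even, $\mathbb E_tg_j=0$, and Fact A gives $\mathbb E_tg_j^2\le2$.

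For a lower bound we integrate by parts, which is valid because $e^{-V}$ has Gaussian decay and the derivatives of $V$ grow at most polynomially. This gives
$$\mathbb E_t[g_j\,\partial_UV]=1\qquad\text{and}\qquad\mathbb E_t(\partial_UV)^2=\mathbb E_t\,\partial_U^2V\le2 .$$
The Cauchy–Schwarz inequality now yields $\mathbb E_tg_j^2\ge1/2$.

Thus $k/2\le\mathbb E_t\|g\|^2\le2k$. The function $\|g\|$ is $1$-Lipschitz in $G$, so its variance is at most $2$. Since $k\ge200$,
$$0.7\sqrt k\le\mathbb E_t\|g\|\le\sqrt{2k}.$$
Apply Fact A with $r=0.2\sqrt k$. Except with conditional probability $2e^{-k/100}\le2e^{-\lambda}$, we have $\sqrt k/2\le\|g\|\le2\sqrt k$, that is,
$$\frac{\|z_t\|^2}{4\kappa^2}\le F_t\le\frac{4\|z_t\|^2}{\kappa^2}. \tag{11}$$
This also holds trivially when $z_t=0$.

*The alarm.* We have $\pi(F)\le e^{-\lambda}$ for $F\le1$, and $1-\pi(F)\le e^{-\lambda}$ for $F\ge3$. So, except with probability $e^{-\lambda}$, $a_t=1$ implies $F_t\ge1$ and $a_t=0$ implies $F_t\le3$. Together with (11), this proves both implications on round $t$, with total failure probability at most $4e^{-\lambda}$. A union bound over $t$ completes the proof. ∎
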